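\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\begin{document}

\begin{frontmatter}

\title{A short proof of predefined-time convergence for differentiators redesigned with time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimation under a deadline calls for differentiators whose error vanishes by a time chosen in advance. Aldana-L\'opez, Seeber, G\'omez-Guti\'errez, Angulo and Defoort obtained such algorithms, for signals with a known bound on the $(n+1)$-th derivative, by adding time-varying gains to a base differentiator that converges at a sufficient exponential rate. We give a short proof of their theorem from one recurrence and one inequality. Convergence by the predefined time is proved under the original hypotheses. The same inequality gives Lyapunov stability when the constant in the exponential estimate of the base differentiator is bounded near the origin, which is automatic in the bounded-gain design. A first-order counterexample shows that, for unbounded gains, the stability assertion is false if this condition is omitted.
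\end{abstract}

\end{frontmatter}

\section{Introduction}

A differentiator is exact if, in the absence of noise, it reproduces the derivatives of a signal after a finite transient. For Levant's algorithm~\cite{Levant03}, the length of this transient grows with the initial error. When the estimates are needed by a deadline, one wants an \emph{Upper Bound of the Settling Time} (\textit{UBST}) that is valid for all initial errors and can be chosen by the designer.

Autonomous algorithms with such a bound are given in~\cite{Seeber,Moreno}. Another line of work uses a \emph{Time-Varying Gain} (\textit{TVG}), which in~\cite{Holloway} diverges at the deadline. Aldana-L\'opez et al.~\cite[Theorem~1]{Source} showed that any admissible base differentiator can be redesigned with a \textit{TVG} to meet a given \textit{UBST}. The gain stays bounded if the base differentiator has a known finite \textit{UBST}. That theorem is the subject of this paper.

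The closest arguments compare the time-varying system with a system running in a new time. For controllers, Chitour et al.~\cite{Chitour} use a diagonal scaling, which leaves an extra linear term in the dynamics. Shakouri and Assadian~\cite{Shakouri} recover a chain of integrators by means of Fa\`a di Bruno's formula and Bell polynomials. For differentiators, \cite[Proposition~4]{Precursor} removes the extra term by a similarity built from an observability matrix and a characteristic polynomial. The proof in~\cite{Source}, which is the simplest one we know, uses an explicit similarity. It then estimates singular values and transports the settling time function.

We keep the change of variables of~\cite{Source} and replace the argument around it. The error is expanded in a moving basis in which each vector is obtained from its neighbor by one differentiation rule. Substitution makes the error equation telescope, and its coefficients are the equations of the base differentiator. Recurrences of this kind are classical for observer canonical forms~\cite{Krener,Bestle}; see~\cite{Respondek} for the combination with time scaling. The usual device of taking a geometric mean of two bounds then gives an estimate in which the \textit{TVG} no longer appears, and the theorem is read off from it.

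One point of the original statement needs care. Fixed-time stability includes Lyapunov stability, while the proof of~\cite[Theorem~1]{Source} establishes convergence. We prove convergence under exactly the hypotheses of~\cite{Source}, and likewise stability in the bounded-gain design. For unbounded gains, we prove stability when the constant in the exponential estimate of the base differentiator is bounded near the origin. We also show that it can fail otherwise.

Section~\ref{Sec:Main} states the problem and the results. Section~\ref{Sec:Compare} works out the first-order case and compares the two proofs, and Section~\ref{Sec:Conclusion} concludes. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:}
Vectors of $\R^{n+1}$ are indexed by $0,\ldots,n$, and $\|\cdot\|$ is the Euclidean norm. We write $\bb_n=[0,\ldots,0,1]^T$ and $\mathbf{D}=\operatorname{diag}(0,1,\ldots,n)$. The shift matrix $\bU$ is defined by $(\bU\bq)_i=q_{i+1}$, where $q_{n+1}:=0$. A dot denotes $\mathrm{d}/\mathrm{d}t$ and a prime denotes $\mathrm{d}/\mathrm{d}\tau$.

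\section{Problem statement and Main Result}
\label{Sec:Main}

\subsection{Problem statement and preliminaries}

Fix $n\ge1$ and $L\ge0$. Let $\mathcal{Y}_L^{(n+1)}$ consist of the signals $y:[0,\infty)\to\R$ whose $n$-th derivative is Lipschitz with constant $L$. A differentiator is a system $\dot{\mathbf{z}}=\bU\mathbf{z}-\bh(z_0-y,t)$, where the entries $h_i$ of $\bh$ are the \emph{correction functions}. Its errors $e_i=z_i-y^{(i)}$ obey
\begin{equation}
\label{Eq:Error}
\dot{\be}=\bU\be-\bh(e_0,t)+d(t)\,\bb_n,
\qquad d=-y^{(n+1)},\quad |d|\le L.
\end{equation}

Solutions are taken in the sense of Filippov~\cite{Filippov} and need not be unique. The correction functions below switch at a time $T_c$, where the gain may be singular. Accordingly, a solution is a continuous function that is a locally absolutely continuous Filippov solution on both $[0,T_c)$ and $[T_c,\infty)$.

The origin is \emph{Lyapunov stable} if $\sup_{t\ge0}\|\be(t)\|\to0$ as $\be(0)\to0$, uniformly over the allowed disturbances and the solutions. It is \emph{globally asymptotically stable} if, in addition, all solutions tend to zero. It is \emph{fixed-time stable with UBST $T_c$} if it is Lyapunov stable and all solutions vanish on $[T_c,\infty)$.

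\begin{problem}
\label{Problem}
Given $T_c>0$, find correction functions for which $\be(t)=0$ for all $t\ge T_c$, all $\be(0)\in\R^{n+1}$ and all $y\in\mathcal{Y}_L^{(n+1)}$.
\end{problem}

\subsection{Main results}

We recall the solution of Problem~\ref{Problem} proposed in~\cite{Source}. Fix $\alpha>0$. The starting point is a time-invariant \emph{base differentiator} whose correction functions $\Phi=[\phi_0,\ldots,\phi_n]^T$ are continuous except possibly at zero. We write its error dynamics with state $\bchi=[\chi_0,\ldots,\chi_n]^T$ and time $\tau$:
\begin{equation}
\label{Eq:Base}
\chi_j'=\chi_{j+1}-\phi_j(\chi_0),\quad j=0,\ldots,n,
\qquad \chi_{n+1}:=\pi,\qquad
|\pi(\tau)|\le L\exp(-(n+1)\alpha\tau).
\end{equation}
Here $\pi$ is any measurable disturbance with the stated bound. The functions $\phi_j$ are \emph{admissible} for $\alpha$ if the following holds.
\begin{enumerate}
\item[(A1)] The origin of~\eqref{Eq:Base} is globally asymptotically stable; in particular, solutions exist and continue to $[0,\infty)$. Moreover, each initial state has a constant $\gamma(\bchi(0))>0$ such that all solutions from that state satisfy
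\begin{equation}
\label{Eq:Decay}
\|\bchi(\tau)\|\le\gamma(\bchi(0))\exp(-(n+1)\alpha\tau),\qquad \tau\ge0.
\end{equation}
\end{enumerate}
Let $T_f\in(0,\infty]$ be a \textit{UBST} of~\eqref{Eq:Base}, the value $T_f=\infty$ being always allowed. Whether $T_f$ is finite or not,
\begin{equation}
\label{Eq:Limit}
\bchi(\tau)\to0\quad\text{as }\tau\uparrow T_f.
\end{equation}

Put $\eta=1-\exp(-\alpha T_f)$, choose $\beta\ge(\alpha T_c/\eta)^{n+1}$, and define
\[
\bM=\bU-\alpha\mathbf{D},\qquad
\bQ=[\,\bM^n\bb_n\ \cdots\ \bM\bb_n\ \ \bb_n\,],\qquad
\mathbf{f}(e_0)=\beta\bQ\Phi(e_0/\beta)+e_0\bM^{n+1}\bb_n.
\]
For $\mu>0$, let $g_i(e_0)=l_i\max(L,\mu)^{\frac{i+1}{n+1}}|e_0|^{\frac{n-i}{n+1}}\operatorname{sign}(e_0)$. The gains $l_i$ are those of Levant's differentiator~\cite{Levant03}. That is, they are chosen so that, for $h_i=g_i$ and $|d|\le\max(L,\mu)$, the origin of~\eqref{Eq:Error} is Lyapunov stable and every solution reaches it in finite time. The proof of the theorem uses only the consequence that a solution starting at the origin stays there.

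\begin{theorem}[cf.\ {\cite[Theorem~1]{Source}}]
\label{Th:Main}
Let $n\ge1$, $L\ge0$ and $T_c,\alpha,\mu>0$, and assume (A1). With $T_f$, $\eta$, $\beta$, $\mathbf{f}$ and $g_i$ as above, set
\begin{equation}
\label{Eq:Redesign}
h_i(e_0,t)=
\begin{cases}
\kappa(t)^{i+1}f_i(e_0), & 0\le t<T_c,\\
g_i(e_0), & t\ge T_c,
\end{cases}
\qquad
\kappa(t)=\frac{\eta}{\alpha(T_c-\eta t)}.
\end{equation}
\begin{itemize}
\item[(i)] For every $y\in\mathcal{Y}_L^{(n+1)}$ and every initial error, solutions of~\eqref{Eq:Error} exist on $[0,\infty)$, and all of them satisfy $\be(t)=0$ for $t\ge T_c$.
\item[(ii)] Suppose that $T_f<\infty$ or, more generally, that $\gamma$ can be chosen bounded near the origin. Then the origin of~\eqref{Eq:Error} is also Lyapunov stable, and hence fixed-time stable with UBST $T_c$.
\end{itemize}
\end{theorem}
\begin{proof}
See \ref{App:Main}.
\end{proof}

The gain $\kappa$ is bounded on $[0,T_c)$ exactly when $T_f<\infty$, so the condition in~(ii) concerns unbounded gains only. It is not written in~\cite{Source}, and \ref{App:Admissible} checks it against the base differentiators listed there. The next result shows that it cannot be dropped.

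\begin{proposition}
\label{Prop:Counter}
Let $n=1$, $L=0$, $T_f=\infty$, $\alpha=\beta=T_c=1$, and
\[
\Phi(w)=[5w,\ 6w]^T\ \text{ for } w\ge0,
\qquad
\Phi(w)=[0,\ w^3]^T\ \text{ for } w<0.
\]
Then (A1) holds, but the origin of~\eqref{Eq:Error} with the correction functions~\eqref{Eq:Redesign} is not Lyapunov stable.
\end{proposition}
\begin{proof}
See \ref{App:Prop}.
\end{proof}

\section{Worked example and comparisons}
\label{Sec:Compare}

The mechanism of the proof is already visible in the first-order case.

\begin{example}
For $n=1$, consider the vectors
\[
\bv_1=\beta\begin{bmatrix}0\\ \kappa\end{bmatrix},\qquad
\bv_0=\beta\begin{bmatrix}1\\ -\alpha\kappa\end{bmatrix},\qquad
\bv_{-1}=\beta\begin{bmatrix}-\alpha\\ \alpha^2\kappa\end{bmatrix}.
\]
Since $\dot\kappa=\alpha\kappa^2$, the rule $\bv\mapsto(\bU\bv-\dot{\bv})/\kappa$ sends $\bv_1$ to $\bv_0$ and $\bv_0$ to $\bv_{-1}$. For $\be=x_0\bv_0+x_1\bv_1$ we obtain
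\[
\dot{\be}-\bU\be=(\dot x_0-\kappa x_1)\bv_0+\dot x_1\bv_1-\kappa x_0\bv_{-1},
\qquad
\bh=\kappa\phi_0(x_0)\bv_0+\kappa\phi_1(x_0)\bv_1+\kappa x_0\bv_{-1}.
\]
Adding these expressions cancels $\bv_{-1}$ and leaves the base differentiator running at speed $\kappa$. This also explains the formula for $\mathbf{f}$. Its first term injects $\phi_j$ along $\bv_j$, and its second term removes the one vector that falls outside the basis.
\end{example}

The proof in~\cite{Source} passes through three lemmas (Lemmas~2--4 of the preprint). With $\bK=\operatorname{diag}(1,\kappa,\ldots,\kappa^n)$, it differentiates $\beta^{-1}\bQ^{-1}\bK^{-1}\be$. This requires an auxiliary matrix $\mathbf{A}$ and separate formulas for
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\bK^{-1},\qquad
\bK^{-1}\bU\bK,\qquad
\bQ^{-1}\bM\bQ,\qquad
\bQ^{-1}\bK^{-1}\bb_n.
\]
Here, that work is done by the recurrence~\eqref{Eq:Recurrence} for the columns of $\beta\bK\bQ$, which is checked by differentiating $\kappa^i$. No inverse matrix, similarity or canonical form is computed.

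The remainder of that proof consists of a singular value estimate for large $\tau$ and a formula for the settling time, obtained from an equivalence of parametrized curves. Here, both are replaced by inequality~\eqref{Eq:Key}. It treats finite and infinite $T_f$ together. It also gives Lyapunov stability, which by Proposition~\ref{Prop:Counter} does not follow from convergence alone.

\section{Conclusion}
\label{Sec:Conclusion}

The redesign theorem of~\cite{Source} follows from a recurrence for a moving basis and an inequality that is free of the \textit{TVG}. Convergence by the predefined time holds for every admissible base differentiator. Lyapunov stability holds as well when the constant in the exponential estimate is bounded near the origin. This is always so in the bounded-gain design, and for unbounded gains the condition cannot be omitted.

\appendix

\section{On admissible correction functions}
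\label{App:Admissible}

Suppose that the origin of~\eqref{Eq:Base} is Lyapunov stable, and that all solutions starting near it vanish after a common finite time $T$. For small $\bchi(0)$ we have $\|\bchi\|\le1$ throughout, so~\eqref{Eq:Decay} holds with $\gamma=\exp((n+1)\alpha T)$. In particular, $T_f<\infty$ implies that $\gamma$ can be chosen bounded near the origin.

This covers the fixed-time base differentiators in~\cite[Table~1]{Source}. It also covers Levant's differentiator, whose settling time is bounded on bounded sets~\cite{Levant05}. The remaining entry of that table is linear. For it, variation of constants gives~\eqref{Eq:Decay} with $\gamma=c\,(1+\|\bchi(0)\|)$ for some constant $c$, so both parts of Theorem~\ref{Th:Main} apply when $L=0$. When $L>0$, a disturbance moves the linear error away from the origin, so Lyapunov stability is impossible both before and after the redesign. Part~(i) still applies, because its proof does not use the Lyapunov stability of~\eqref{Eq:Base}.

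\section{Proof of the main result}
\label{App:Main}

\begin{proof}[Proof of Theorem~\ref{Th:Main}]
\emph{The recurrence.} On $[0,T_c)$, define
\[
\bv_j=\beta\operatorname{diag}(1,\kappa,\ldots,\kappa^n)\,\bM^{n-j}\bb_n,
\qquad j=-1,0,\ldots,n.
\]
We have $(\bM\bq)_i=q_{i+1}-i\alpha q_i$ and $\dot\kappa=\alpha\kappa^2$. Hence every constant vector $\bq$ satisfies
$\kappa^{i+1}q_{i+1}-\frac{\mathrm{d}}{\mathrm{d}t}(\kappa^iq_i)=\kappa^{i+1}(\bM\bq)_i$.
For $\bq=\beta\bM^{n-j}\bb_n$, this says
\begin{equation}
\label{Eq:Recurrence}
\bU\bv_j-\dot{\bv}_j=\kappa\,\bv_{j-1},\qquad j=0,\ldots,n.
\end{equation}
Starting from $\bb_n$, each application of $\bM$ moves the leading entry $1$ up one place. So, for $0\le j\le n$, the first nonzero entry of $\bv_j$ is $\beta\kappa^j$, in position $j$. Thus $\bv_0,\ldots,\bv_n$ is a basis depending smoothly on $t$, and we may write $\be=\sum_{j=0}^n x_j\bv_j$, where $e_0=\beta x_0$.

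Put $x_{n+1}=d/(\beta\kappa^{n+1})$. By~\eqref{Eq:Recurrence}, the definition of $\mathbf{f}$, and $\bv_n=\beta\kappa^n\bb_n$, respectively,
\[
\dot{\be}-\bU\be=\sum_{j=0}^n(\dot x_j\bv_j-\kappa x_j\bv_{j-1}),\qquad
\bh=\kappa x_0\bv_{-1}+\kappa\sum_{j=0}^n\phi_j(x_0)\bv_j,\qquad
d\,\bb_n=\kappa x_{n+1}\bv_n.
\]
The terms in $\bv_{-1}$ cancel in~\eqref{Eq:Error}. Comparing coefficients, that equation is equivalent to
\begin{equation}
\label{Eq:Coefficients}
\dot x_j=\kappa\,\bigl(x_{j+1}-\phi_j(x_0)\bigr),\qquad j=0,\ldots,n.
\end{equation}
The calculation holds with any vector in place of $\Phi(x_0)$, in particular with any element of the Filippov set of $\Phi$ at $x_0$. The equivalence is therefore valid for Filippov solutions.

Now substitute $t=\psi(\tau):=(T_c/\eta)(1-\exp(-\alpha\tau))$. This maps $[0,T_f)$ onto $[0,T_c)$, and there
\begin{equation}
\label{Eq:Clock}
\psi'(\tau)=(\alpha T_c/\eta)\exp(-\alpha\tau)=1/\kappa(t).
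\end{equation}
For $\chi_j=x_j\circ\psi$, equation~\eqref{Eq:Coefficients} becomes~\eqref{Eq:Base} with $\pi(\tau)=\beta^{-1}\psi'(\tau)^{n+1}d(\psi(\tau))$. This $\pi$ is defined for all $\tau\ge0$, and it has the required bound because $\beta\ge(\alpha T_c/\eta)^{n+1}$. Hence the solutions of~\eqref{Eq:Error} correspond exactly to solutions of~\eqref{Eq:Base}, and by (A1) they exist throughout $[0,T_c)$.

\medskip
\emph{The inequality.} The entries of the $\bv_j$ are constant multiples of $1,\kappa,\ldots,\kappa^n$. So~\eqref{Eq:Clock} gives $\|\be(t)\|\le C\exp(n\alpha\tau)\|\bchi(\tau)\|$, where $C$ depends only on the design parameters. Raise this to the power $n+1$, and apply~\eqref{Eq:Decay} to $n$ of the $n+1$ factors $\|\bchi(\tau)\|$. The exponentials cancel:
\begin{equation}
\label{Eq:Key}
\|\be(t)\|^{n+1}\le C^{n+1}\,\gamma(\bchi(0))^n\,\|\bchi(\tau)\|,
\qquad t=\psi(\tau)\in[0,T_c).
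\end{equation}

By~\eqref{Eq:Limit} and~\eqref{Eq:Key}, $\be(t)\to0$ as $t\uparrow T_c$. Thus $\be(T_c)=0$, and from then on the functions $g_i$ keep the error at zero. This proves~(i).

For~(ii), let $\be(0)\to0$, so that $\bchi(0)\to0$. Then $\gamma(\bchi(0))$ stays bounded, by hypothesis or by the first paragraph of \ref{App:Admissible}. Also $\sup_\tau\|\bchi(\tau)\|\to0$, uniformly over disturbances and solutions, by the Lyapunov stability of~\eqref{Eq:Base}. By~\eqref{Eq:Key} and~(i), $\sup_{t\ge0}\|\be(t)\|\to0$ with the same uniformity.
\end{proof}

\begin{remark}
For time-varying systems, stability is often required from every initial time $t_0$, without uniformity in $t_0$. Under the condition in~(ii), this follows in the same way. Let $t_0=\psi(\tau_0)<T_c$. The shifted disturbance $\pi(\tau_0+\cdot)$ still obeys the bound in~\eqref{Eq:Base}, so~\eqref{Eq:Key} holds on $[t_0,T_c)$ with $\gamma(\bchi(\tau_0))\exp((n+1)\alpha\tau_0)$ in place of $\gamma(\bchi(0))$. A small error at $t_0$ therefore stays small up to $T_c$. From $T_c$ on, the stability of Levant's differentiator applies.
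\end{remark}

\subsection{Proof of the proposition}
\label{App:Prop}

\begin{proof}[Proof of Proposition~\ref{Prop:Counter}]
Here $\pi=0$ and $\Phi$ is locally Lipschitz. The function $V=\chi_1^2/2+\int_0^{\chi_0}\phi_1(w)\,\mathrm{d}w$ is positive definite and radially unbounded, and $V'=-\phi_0(\chi_0)\phi_1(\chi_0)\le0$. So solutions of~\eqref{Eq:Base} are unique and exist on $[0,\infty)$, and the origin is Lyapunov stable.

In the half-plane $\chi_0\ge0$, the system is linear with eigenvalues $-2$ and $-3$. In the half-plane $\chi_0<0$, it is the undamped oscillator $\chi_0''=-\chi_0^3$, so a solution there arrives in finite time at a point $[0,c]^T$ with $c>0$. At time $s>0$ after this arrival, $\chi_0=c(\exp(-2s)-\exp(-3s))>0$. Every solution thus remains in the linear half-plane from some time on, and is $O(\exp(-2\tau))$. Hence (A1) holds for every $\alpha\in(0,1]$.

Now take $\bchi(0)=[-a,0]^T$ with $a>0$. As long as $\chi_0<0$, we have $\chi_0'=\chi_1\ge0$ and $\chi_0''\le a^3$, so $\chi_0(\tau)\le-a+a^3\tau^2/2$. It follows that $\chi_0\le-a/2$ and $\chi_1\ge0$ on $[0,1/a]$. The corresponding solution of~\eqref{Eq:Error} is $e_0=\chi_0$, $e_1=\exp(\tau)(\chi_1-\chi_0)$. It starts at $\be(0)=[-a,a]^T$, whereas
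\[
e_1\bigl(\psi(1/a)\bigr)\ge\frac a2\exp(1/a)\to\infty\qquad\text{as }a\downarrow0.
\]
So the origin of~\eqref{Eq:Error} is not Lyapunov stable.
\end{proof}

\end{document}
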